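\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\F{{\cal F}}
\def\K{{\cal K}}
\def\N{{\cal N}}
\def\Q{{\cal Q}}
\def\U{{\cal U}}
\def\Y{{\cal Y}}
\def\one{{\mathbf 1}}
\def\essinf{\mathop{\rm ess\,inf}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Duality gaps in discrete-time optimal investment with unbounded utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the concave utility functions on the real line for which optimal investment in finite discrete time never has a duality gap with respect to martingale measures. We consider bounded liabilities and arbitrage-free markets whose prices are bounded from below and initially bounded. The gap vanishes in all such markets if and only if the utility satisfies an asymptotic elasticity condition at one of the two infinities or its slope stays between two positive constants. For every other utility, we construct a two-period market with one risky asset where an optimal strategy and an equivalent martingale measure of finite entropy exist, but the gap is as large as desired. In three periods the gap can be infinite. In particular, the two multipliers in the closedness theorem of Perkki\"o [arXiv:1408.5270] cannot be replaced by one.
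\end{abstract}

\section{Introduction}

By a \emph{market} we mean a complete filtered probability space $(\Omega,\F,(\F_t)_{t=0}^T,P)$, with $T$ finite and $\F=\F_T$, together with an adapted $\R^d$-valued price process $s$. An agent who owes the amount $u$ at time $T$ faces the problem
\begin{equation}\label{alm}\tag{ALM}
\text{minimize}\quad EV\Big(u-\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}\Big)\quad\text{over }x\in\N,
\end{equation}
where $\N$ consists of all adapted $\R^d$-valued processes. Throughout, $V:\R\to\R$ is convex, nondecreasing and nonconstant with $V(0)=0$, and $U(u)=-V(-u)$ is the corresponding utility function. As in \cite{per14}, a random variable with a nonintegrable positive part has expectation $+\infty$.

Let $\varphi(u)$ be the optimal value of \eqref{alm} and let $\Q$ be the cone of nonnegative multiples of densities of martingale measures $Q\ll P$ of $s$. The dual value is
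\[
\psi(u)=\sup_{y\in\Q}E[uy-V^*(y)],
\]
where $V^*\ge0$ is the conjugate of $V$. We call $EV^*(y)$ the \emph{entropy} of $y$, and we say that there is a \emph{duality gap} at $u$ if $\psi(u)<\varphi(u)$.

Perkki\"o \cite[Theorem 7]{per14} proved that $\varphi$ is closed, on suitable spaces of liabilities, if the market is arbitrage-free and two different multiples of one martingale density have finite entropy. One multiple is enough under either of the asymptotic elasticity conditions of \cite{ks99} and \cite{sch01}. Under the first of them, which concerns large gains, \cite[Theorem 9]{per14} also derives the existence of the density from the finiteness of $\varphi$, provided that
\begin{equation}\label{B}\tag{B}
s_0\in L^\infty\text{ and the components of $s$ are bounded from below.}
\end{equation}
Later work retains hypotheses of the same kind; see \cite[Theorem 5]{pp18} and \cite[Assumption 30]{pp22}. The accompanying counterexamples, \cite[Example 1]{per14} and \cite[Example 7.3]{rs05}, concern the existence of solutions. They leave open whether these hypotheses matter for the equality $\varphi=\psi$. One might expect that they do not, since no elasticity condition is needed when prices are bounded or sufficiently integrable \cite{bf02,bf05}. Biagini and \v Cern\'y \cite[Appendix C]{bc20} give a duality gap for exponential utility, but it is built from countably many payoffs. In \eqref{alm}, utilities that are bounded from above have no gap in arbitrage-free markets \cite{pp12}.

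This article shows that the hypotheses do matter and finds how far they can be relaxed. There is no gap for bounded liabilities in any arbitrage-free market satisfying \eqref{B} if and only if $V$ satisfies one of the two elasticity conditions or is bi-Lipschitz (Theorem~\ref{thm:main}). The same functions are exactly those for which \cite[Theorem 9]{per14} holds. The closedness statement of \cite[Theorem 7]{per14} holds with one multiplier for a slightly larger class, which we also determine (Theorem~\ref{thm:closed}).

Section~\ref{sec:pos} proves sufficiency. Its new part is the existence of a martingale density of finite entropy under the elasticity condition for large losses. Section~\ref{sec:neg} contains the main construction. In the market built there, the agent would like to sell the asset short in the first period and to hedge the losses in the second. The hedge is cheap at every node, and the dual problem takes this into account. Over all nodes together, however, it produces utility gains and losses that are both nonintegrable, so the agent cannot use it. The construction works for every price distribution that is not excluded by integrability, and two periods are the fewest possible when $\F_0$ is trivial.

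\section{Absence of a duality gap}\label{sec:pos}

We write $E_t=E[\,\cdot\mid\F_t]$, $\beta=1+\sum_{t=0}^T|s_t|$ and
\[
\K=\Big\{\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}\;\Big|\;x\in\N\Big\}.
\]
Thus $y\in\Q$ if and only if $y\ge0$, $\beta y\in L^1$ and $E_t[y\Delta s_{t+1}]=0$ for all $t<T$. The no-arbitrage condition is
\begin{equation}\label{na}\tag{NA}
\K\cap L^0_+=\{0\}.
\end{equation}
By the Dalang--Morton--Willinger theorem, \eqref{na} holds if and only if $\Q$ has a strictly positive element, and then it has a bounded one, which we denote by $q$. The space $\K$ is closed under convergence in probability. For both facts, see \cite[Chapter 6]{ds06}. We use Koml\'os' theorem in the following form: if $(X^n)$ is bounded in $L^1$, then some convex combinations of $X^n,X^{n+1},\dots$ converge almost surely to an integrable limit. The letter $C$ denotes a finite constant that may change from line to line.

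By \cite[Lemma 2]{per14}, which rests on \cite[Theorem 2]{js98},
\begin{equation}\label{js}
y\in\Q,\ k\in\K,\ (yk)^-\in L^1\quad\Longrightarrow\quad E[yk]=0.
\end{equation}
If $y\in\Q$ has finite entropy, $uy\in L^1$ and $EV(u-k)<\infty$, then the Fenchel inequality $V(u-k)\ge y(u-k)-V^*(y)$ shows that \eqref{js} applies. Hence
\begin{equation}\label{weak}
\varphi(u)\ge E[uy-V^*(y)].
\end{equation}
In particular, $\varphi\ge\psi$ on the space $\beta L^\infty=\{\beta u\mid u\in L^\infty\}$, which contains $L^\infty$. Since $\varphi$ is convex and $\varphi\le EV$, it is either finite on $L^\infty$ or identically $-\infty$ there.

The first two lemmas are essentially known. We include the proofs because $\beta$ need not be integrable.

\begin{lemma}\label{lem:fatou}
Assume that $\varphi>-\infty$ on $\beta L^\infty$ and that, for every $\alpha\in\R$,
\begin{equation}\label{F}\tag{F}
|u^n|\le C\beta,\quad u^n\to u\text{ a.s.},\quad\varphi(u^n)\le\alpha\quad\Longrightarrow\quad\varphi(u)\le\alpha.
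\end{equation}
Then $\varphi=\psi$ on $\beta L^\infty$.
\end{lemma}

\begin{proof}
Pair $\beta L^\infty$ with $\{y\mid\beta y\in L^1\}$. By the Krein--\v Smulian theorem, \eqref{F} implies that the level sets of $\varphi$ are weak$^*$ closed, so $\varphi=\varphi^{**}$. Let $\varphi^*(y)<\infty$. Gains $k$ of bounded strategies belong to $\beta L^\infty$ and satisfy $\varphi(k)=\varphi(0)$, so $E[yk]=0$ for all of them. By the interchange rule \cite[Theorem 14.60]{rw98},
\[
\varphi^*(y)\ge\sup_{u\in L^\infty}E[uy-V(u)]=EV^*(y),
\]
which forces $y\ge0$. Thus $y\in\Q$ and $\varphi^{**}\le\psi$.
\end{proof}

Condition (a) below is a case of the two-$\lambda$-condition of \cite{per14}, and the idea of its proof is from there. Condition (b) is of the type used in \cite{bf05}.

\begin{lemma}\label{lem:known}
We have $\varphi=\psi$ on $\beta L^\infty$ if either
\begin{itemize}
\item[(a)] $y$ and $2y$ have finite entropy for some strictly positive $y\in\Q$, or
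\item[(b)] $EV(\rho\beta)<\infty$ for every $\rho>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u^n$, $u$ and $\alpha$ be as in \eqref{F}. In case (a), $\varphi>-\infty$ by \eqref{weak}. Put $\zeta=V^*(y)+V^*(2y)$. By the Fenchel inequality,
\[
g(X):=V(X)-yX+\zeta\ge yX^+.
\]
If $X\in u'-\K$ with $u'\in\beta L^\infty$ and either $EV(X)<\infty$ or $Eg(X)<\infty$, then \eqref{js} gives $E[yX]=E[yu']$ and
\[
Eg(X)=EV(X)-E[yu']+E\zeta.
\]
Choose $X^n\in u^n-\K$ with $EV(X^n)\le\alpha+1/n$. Then $(yX^n)$ is bounded in $L^1$, so convex combinations of the $X^n$ converge almost surely to a finite $X$. Since $\K$ is closed, $X\in u-\K$. Convexity and Fatou's lemma give $Eg(X)\le\alpha-E[yu]+E\zeta$, that is, $EV(X)\le\alpha$.

In case (b), $EV$ is finite on $\beta L^\infty$ since $|V(u)|\le V(|u|)$. Thus $\varphi$ is either finite on $\beta L^\infty$ or identically $-\infty$, and in the latter case there is nothing to prove. For $\epsilon\in(0,1)$, convexity gives
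\[
\varphi(u)\le(1-\epsilon)\alpha+\epsilon EV\big(u^n+(u-u^n)/\epsilon\big).
\]
The expectation tends to $EV(u)$ by dominated convergence, and \eqref{F} follows as $\epsilon\to0$.
\end{proof}

If $V$ is bounded from below, then $V^*$ is bounded on some interval $[0,\delta]$. Under \eqref{na}, condition (a) then holds for a small multiple of $q$.

Let $V'$ be the right derivative of $V$. The \emph{asymptotic elasticity conditions} of \cite{ks99} and \cite{sch01} are, respectively,
\begin{align}
uV'(u)&\ge\gamma V(u)\quad\forall u\le-\bar u,&&\text{for some }\gamma\in(0,1),\ \bar u>0,\label{aem}\tag{AE$_-$}\\
uV'(u)&\ge\gamma V(u)\quad\forall u\ge\bar u,&&\text{for some }\gamma>1,\ \bar u>0.\label{aep}\tag{AE$_+$}
\end{align}
Functions that are bounded from below satisfy \eqref{aem}. We call $V$ \emph{bi-Lipschitz} if $V'(-\infty)>0$ and $V'(+\infty)<\infty$.

On $\R_+$ we have $V^*=\max\{V^*_-,V^*_+\}$, where
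\[
V^*_-(y)=\sup_{u\le0}\{uy-V(u)\},\qquad V^*_+(y)=\sup_{u\ge0}\{uy-V(u)\}.
\]
Both functions are convex and nonnegative. The first is nonincreasing, while the second is nondecreasing and vanishes on $[0,V'(0)]$. On the relevant half-line, each elasticity condition integrates to $V(\lambda u)\ge\lambda^\gamma V(u)$ for $\lambda\ge1$. Substituting $\lambda u$ for $u$ in the suprema, we get
\[
V^*_-(\lambda^{\gamma-1}y)\le\lambda^\gamma V^*_-(y)+U(\lambda\bar u),\qquad
V^*_+(\lambda^{\gamma-1}y)\le\lambda^\gamma(V^*_+(y)+\bar uy),
\]
respectively. Therefore
\begin{align}
\eqref{aem}&\ \Longrightarrow\ V^*_-(y/2)\le C(V^*_-(y)+1),\label{dm}\\
\eqref{aep}&\ \Longrightarrow\ V^*_+(2y)\le C(V^*_+(y)+y)<\infty.\label{dp}
\end{align}

The next lemma removes the drift of one period by increasing a density. Let $\Q_t$ be the set of $y\in L^0_+$ with $E_t[\beta y]<\infty$ and $E_{t'}[y\Delta s_{t'+1}]=0$ for $t\le t'<T$.

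\begin{lemma}\label{lem:corr}
Assume \eqref{na} and let $t<T$. There is a finite $\F_t$-measurable $\kappa\ge0$ such that, for every $z\in\Q_{t+1}$ with $\beta z\in L^1$, some $\tilde z\in\Q_t$ satisfies
\[
z\le\tilde z\le z+\kappa E_t[\beta z]\,q.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\Delta s_{t+1}$, $A=E_t[q\Delta\Delta^\top/(1+|\Delta|)]$ and $m=E_t[z\Delta]$. The orthogonal projection $\Pi$ onto the kernel of $A$ satisfies $E_t[q|\Pi\Delta|^2/(1+|\Delta|)]=0$. Thus $\Pi\Delta=0$ and $\Pi m=0$, so $A\nu=m$ for $\nu=A^\dagger m$, where $A^\dagger$ is the pseudoinverse. It suffices to take $\kappa=2\|A^\dagger\|$ and
\[
\tilde z=z+q\Big(|\nu|-\frac{\nu\cdot\Delta}{1+|\Delta|}\Big).\qedhere
\]
\end{proof}

Under \eqref{aem}, the following theorem is \cite[Theorem 9]{per14}, and the first two steps below are a condensed version of its proof. The third step constructs a martingale density above a given function. For questions of this type in $L^p$-spaces, see Rokhlin \cite{rok}.

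\begin{theorem}\label{thm:exist}
Assume \eqref{na}, \eqref{B}, $\varphi(0)>-\infty$, and either \eqref{aem} or \eqref{aep}. Then some strictly positive $y\in\Q$ has finite entropy.
\end{theorem}

\begin{proof}
We may assume that $V$ is unbounded from below. Then $V^*(0)=\infty$, so finite entropy implies strict positivity.

\emph{Step 1.} Lemma~\ref{lem:known}(a) applies to $V_n=\max\{V,-n\}$, whose optimal value at $u=-1$ is at least $\varphi(-1)$. Hence there are $y^n\in\Q$ with
\[
E[y^n+V_n^*(y^n)]\le1-\varphi(-1)<\infty.
\]
The functions $V_n^*$ are nonnegative and increase to $V^*$, so this bound is preserved by convex combinations of $y^n,y^{n+1},\dots$. We may thus assume that $y^n\to\bar y$ almost surely. Fatou's lemma and monotone convergence give $EV^*(\bar y)<\infty$. By \eqref{B} and the martingale property, $E[\beta y^n]\le CEy^n$. Since $V_+^*\le V_n^*$, we obtain
\begin{equation}\label{G}
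\sup_nEG(y^n)<\infty,\qquad\text{where }G(y)=\beta y+V^*_+(y).
\end{equation}

\emph{Step 2.} Assume \eqref{aem}. By \eqref{dm}, each $V^*_-(2^{-i-1}\bar y)$ is integrable. Choose positive numbers $L_i\uparrow\infty$ and then indices $n(i)$ such that
\[
E\big(V^*_-(2^{-i-1}\bar y)-L_i\big)^+\le2^{-i},\qquad L_{i+1}P(y^{n(i)}<\bar y/2)\le2^{-i}.
\]
By \eqref{G}, $y=\sum_{i\ge1}2^{-i}y^{n(i)}$ belongs to $\Q$ and $EV^*_+(y)<\infty$. Moreover,
\[
EV^*_-(y)\le L_1+\sum_{i\ge1}E\big(\min\{V^*_-(y),L_{i+1}\}-L_i\big)^+\le L_1+\sum_{i\ge1}2^{1-i}.
\]

\emph{Step 3.} Assume \eqref{aep}. By \eqref{dp}, $G$ is finite and continuous, and $G(y+y')\le C(G(y)+G(y'))$. For $z\in L^0_+$, let
\[
p_t(z)=\essinf\{E_tG(y)\mid y\in\Q_t,\ y\ge z\}.
\]
The set $\Q_t$ is a convex cone that is stable under pasting along countable $\F_t$-measurable partitions. Therefore a finite infimum is attained up to any constant $\epsilon>0$. Also, $p_t$ is monotone and $p_t(z+z')\le C(p_t(z)+p_t(z'))$. Put $z^n=(\bar y-y^n)^+$. We prove by backward induction that
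\begin{equation}\label{ind}
Ep_t(\bar y)<\infty\quad\text{and}\quad Ep_t(z^n)\to0.
\end{equation}
For $t=T$ we have $p_T=G$, so \eqref{ind} follows from \eqref{G}, Fatou's lemma and dominated convergence.

If \eqref{ind} holds for $t+1$, there are $\hat z^n\in\Q_{t+1}$ with $\hat z^n\ge z^n$ and $G(\hat z^n)\to0$ in $L^1$. With $\kappa_n=\kappa E_t[\beta\hat z^n]$, Lemma~\ref{lem:corr} gives
\[
p_t(z^n)\le C\big(E_tG(\hat z^n)+\kappa_nE_t[\beta q]+V^*_+(\kappa_n\|q\|_\infty)\big),
\]
so $p_t(z^n)\to0$ in probability. Since $\bar y\le y^n+z^n$,
\[
p_t(\bar y)\le C\big(E_tG(y^n)+p_t(z^n)\big).
\]
Fatou's lemma, applied along a subsequence on which $p_t(z^n)\to0$ almost surely, shows that $p_t(\bar y)$ is integrable. It dominates $p_t(z^n)$, so \eqref{ind} holds for $t$.

For $t=0$ we obtain $y\in\Q_0$ with $y\ge\bar y$ and $EG(y)<\infty$. Then $y\in\Q$, $EV^*_+(y)<\infty$ and $EV^*_-(y)\le EV^*(\bar y)<\infty$.
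\end{proof}

Under \eqref{B}, the gain $k=\sum_t\sum_j(s^j_t-s^j_0)$ satisfies $\beta\le C+k$, so that
\begin{equation}\label{hold}
EU(\beta)\le-\varphi(-C).
\end{equation}

\begin{theorem}\label{thm:pos}
Assume that $V$ satisfies \eqref{aem} or \eqref{aep} or is bi-Lipschitz. Assume \eqref{na}, and that either \eqref{B} holds or some $y\in\Q$ has finite entropy. Then $\varphi=\psi$ on $L^\infty$.
\end{theorem}

\begin{proof}
We may assume that $\varphi$ is finite on $L^\infty$ and that $V$ is unbounded from below. Under an elasticity condition, there is a strictly positive $y\in\Q$ of finite entropy, by assumption or by Theorem~\ref{thm:exist}. By \eqref{dm} or \eqref{dp}, $y/2$ or $2y$ has finite entropy too, so Lemma~\ref{lem:known}(a) applies.

Let $V$ be bi-Lipschitz. Under \eqref{B}, we get $\beta\in L^1$ from \eqref{hold}. If $y\in\Q$ has finite entropy, then $y\ge V'(-\infty)>0$, so again $\beta\in L^1$. Thus Lemma~\ref{lem:known}(b) applies.
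\end{proof}

\begin{remark}
Condition \eqref{B} cannot be omitted from Theorem~\ref{thm:exist} for any $V$ that is unbounded from below. Take $T=d=1$, a trivial $\F_0$ and a symmetric $\Delta s_1$ with $EU(|\Delta s_1|)=\infty$. Every nonzero position has expected disutility $+\infty$, so $\varphi(0)=0$. No $y\in\Q$ has finite entropy, since $U(|\Delta s_1|)\le y|\Delta s_1|+V^*(y)$.
\end{remark}

In one period without initial information, no condition on $V$ is needed.

\begin{theorem}\label{thm:one}
Assume \eqref{na} and \eqref{B}. If $T=1$ and $\F_0$ is trivial, then $\varphi=\psi$ on $L^\infty$.
\end{theorem}

\begin{proof}
We may assume that $\varphi$ is finite on $L^\infty$. By Theorem~\ref{thm:pos}, we may also assume that $V$ is unbounded from below, so that $V'>0$, and that $V'(+\infty)=\infty$ or $V'(-\infty)=0$. For $z^n=V'(-n\beta)$, we have $n\beta z^n+V^*(z^n)=U(n\beta)\le nU(\beta)$, which is integrable by \eqref{hold}. Lemma~\ref{lem:corr} gives $y\in\Q$ with
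\[
0<z^n\le y\le V'(-n)+CE[\beta z^n].
\]
If $V'(+\infty)=\infty$, then $V^*_+(y)$ is bounded. If $V'(-\infty)=0$, the right side tends to zero, so $V^*_+(y)=0$ for large $n$. In both cases we obtain $y$ of finite entropy.

It remains to verify \eqref{F}. The function $g(X)=V(X)-yX+V^*(y)$ is nonnegative. It tends to $\infty$ as $X\to+\infty$ in the first case and as $X\to-\infty$ in the second. Choose $X^n=u^n-x^n\cdot\Delta s_1$ with $EV(X^n)\le\alpha+1/n$ and with $x^n$ orthogonal to $\{x\mid x\cdot\Delta s_1=0\text{ a.s.}\}$. Since $E[yX^n]=E[yu^n]$, the sequence $Eg(X^n)$ is bounded. If $(x^n)$ were unbounded, then, by \eqref{na}, a subsequence of $(X^n)$ would tend to each of $\pm\infty$ with positive probability, contradicting Fatou's lemma. Thus a subsequence of $(x^n)$ converges, and Fatou's lemma for $g(X^n)$ gives $\varphi(u)\le\alpha$.
\end{proof}

\section{Markets with a duality gap}\label{sec:neg}

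Suppose that $V$ satisfies neither \eqref{aem} nor \eqref{aep}. Then $V$ is unbounded from below, $V'>0$, and for $n\ge2$ there are $a_n,b_n\ge n$ with
\[
a_nV'(-a_n)>(1-1/n)U(a_n),\qquad b_nV'(b_n)<(1+1/n)V(b_n).
\]
Comparing $V$ with its chords and its tangents at $-a_n$ and $b_n$, we get
\begin{equation}\label{lin}
t\le\frac{U(ta_n)}{U(a_n)}\le t+\frac1n,\qquad t-\frac1n\le\frac{V(tb_n)}{V(b_n)}\le t\qquad\forall t\in[0,1].
\end{equation}
Placing rare events on such nearly linear stretches is the device behind the nonexistence examples in \cite{ks99,sch01}. We use it to build a lottery that pays $c$ with high probability. A liability $R$ can be covered with this lottery at a disutility of about $RV'(-c)$, while the expected loss $\Lambda$ of the lottery can be made as large as we wish.

\begin{lemma}\label{lem:lot}
Assume that $V$ satisfies neither \eqref{aem} nor \eqref{aep}. Let $c,R>0$, $\eta=V'(-c)$ and $\Lambda>\eta c$. For all large $n$, there is a three-valued random variable $\xi_n$ such that $y_n=V'(-\xi_n)$ satisfies
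\[
E[y_n\xi_n]=0,\qquad EV(-\xi_n)^+=\Lambda
\]
and, as $n\to\infty$,
\[
P(\xi_n=c)\to1,\quad Ey_n\to\eta,\quad EV^*(y_n)\to V^*(\eta),\quad EV(R-R\xi_n/c)\to\eta R.
\]
The values of $\xi_n$ and their probabilities are Borel functions of $(c,R,\Lambda)$.
\end{lemma}

\begin{proof}
Put $h=R/c$, $a=a_n/(h+2)$ and $b=b_n/(h+2)$. By \eqref{lin}, $U(ta)/U(a)$ and $V(tb)/V(b)$ converge to $t$ uniformly on $[0,h+2]$. Bounding the slopes at $t=1$ by difference quotients, we get
\begin{equation}\label{slopes}
aV'(-a)/U(a)\to1,\qquad bV'(b)/V(b)\to1.
\end{equation}
Let $\xi_n$ take the values $-b$, $a$ and $c$ with probabilities
\[
p_-=\frac{\Lambda}{V(b)},\qquad p_+=\frac{p_-bV'(b)-(1-p_-)\eta c}{aV'(-a)-\eta c},\qquad1-p_--p_+.
\]
By \eqref{slopes}, $p_+U(a)\to\Lambda-\eta c>0$. Since $U(a),V(b)\to\infty$, the numbers $p_\pm$ are eventually positive and tend to zero. The two identities hold by the choice of $p_\pm$.

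The products $p_+aV'(-a)$ and $p_-bV'(b)$ are bounded and $a,b\to\infty$, so $Ey_n\to\eta$. The two rare values contribute
\[
p_+\big(U(a)-aV'(-a)\big)+p_-\big(bV'(b)-V(b)\big)
\]
to $EV^*(y_n)$, and this tends to zero by \eqref{slopes}. Finally,
\begin{align*}
EV(R-h\xi_n)&=p_-V\big((h+R/b)b\big)-p_+U\big((h-R/a)a\big)\\
&\to h\Lambda-h(\Lambda-\eta c)=\eta R.\qedhere
\end{align*}
\end{proof}

The next theorem is the main construction.

\begin{theorem}\label{thm:gap}
Assume that $V$ satisfies neither \eqref{aem} nor \eqref{aep}. Let $M>0$ and let $\mu$ be a probability measure on $(0,\infty)$ with
\[
\int U\,d\mu<\infty,\qquad r:=\inf\Big\{\rho>0\;\Big|\;\int V(\rho w)\,\mu(dw)=\infty\Big\}<\infty.
\]
There is a market with $T=2$, $d=1$, trivial $\F_0$, $s>0$ and $|s_2-s_1|\le1$, in which $s_1$ has law $\mu$ and the following hold.
\begin{itemize}
\item[(i)] Some strictly positive element of $\Q$ has finite entropy. In particular, \eqref{na} holds and $\psi(0)$ is finite.
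\item[(ii)] $\psi(0)\le\varphi(0)-M$.
\item[(iii)] There are $\theta>0$ and sets $A_n\uparrow\Omega$ with $\varphi(-\theta\Delta s_1\one_{\Omega\setminus A_n})\le\varphi(0)-M$ for all $n$.
\item[(iv)] If $r=0$, then $\varphi(0)\ge-1$, and this value is attained by a $k\in\K$ with $EV(-k)^+\le2$. It is also the infimum over strategies with bounded gains processes.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the market.} Let $r_j=r+1/j$. Choose $1\le K_1<K_2<\cdots$ tending to infinity so that, with $B_j=(K_j,K_{j+1}]$,
\[
\int_{(K_j,\infty)}U\,d\mu\le4^{-j},\qquad I_j:=\int_{B_j}V(r_jw)\,\mu(dw)\ge1.
\]
The function defined by $e(w)=2^{j+1}U(w)$ on $B_j$ is $\mu$-integrable over $(K_1,\infty)$. Put
\[
\theta=1+32r,\qquad s_0=2a_N/\theta,\qquad\epsilon=\int_{(s_0,\infty)}e\,d\mu,
\]
where $N$ is so large that $s_0\ge K_1$ and
\begin{equation}\label{N}
\mu((0,s_0/2])\ge\tfrac12,\quad\theta\epsilon\le1,\quad V'(0)s_0>4,\quad\big(\tfrac14-\tfrac1N\big)U(a_N)\ge M+2.
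\end{equation}

For $w\in B_j$ with $w>s_0$, apply Lemma~\ref{lem:lot} with
\[
c=2^{-j}w,\qquad R=\theta(w-s_0),\qquad\Lambda=\eta c+2^{-j}V(r_jw)/I_j.
\]
Since $\eta c+V^*(\eta)=U(c)\le U(w)$, we have $\eta w+V^*(\eta)\le e(w)/2$ and $\eta R\le\theta e(w)/2$. Thus there is a least $n$ for which $\xi_n$ is defined and
\begin{equation}\label{node}
P(\xi_n=c)\ge\tfrac12,\quad E[y_nw+V^*(y_n)]\le e(w),\quad EV(R-R\xi_n/c)\le\theta e(w).
\end{equation}
This $n$ is a Borel function of $w$.

Let $(w,\xi)$ be the coordinates on $\Omega=(0,\infty)\times\R$. Give $w$ the law $\mu$. Conditionally on $w$, let $\xi$ have the law just selected if $w>s_0$, and let $\xi=0$ otherwise. Up to null sets, $\F_0$ is trivial, $\F_1=\sigma(w)$ and $\F_2=\sigma(w,\xi)$. Set
\[
s_1=w,\qquad s_2=w+\delta(w)\xi,
\]
where the Borel function $\delta>0$ is so small that $|s_2-s_1|\le\min\{1,w/2\}$. The terminal positions for $u=0$ are exactly
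\[
X=\rho(w-s_0)-h\xi,\qquad\rho\in\R,\quad h\in L^0(\F_1),
\]
where $\rho$ is the short position in the first period. All conditional expectations given $\F_1$ are finite sums.

Put $y=V'(-\xi)>0$. On $\{w\le s_0\}$ we have $y=V'(0)$ and $V^*(y)=0$. By construction $E_1[y\xi]=0$, and \eqref{N} and \eqref{node} give
\begin{equation}\label{y}
EV^*(y)\le1,\qquad0<E[y(w-s_0)^+]\le1<E[y(s_0-w)^+].
\end{equation}
Also $\beta y\in L^1$. Fix sets $A_n\in\F_1$ that contain $\{w\le s_0\}$, increase to $\Omega$, and on each of which $w$ and $\xi$ are bounded. Then $y$ and $1/y$ are bounded on $A_n$.

\emph{Step 2: proof of (i).} By \eqref{y}, $s$ has a negative drift under $y$ in the first period and no drift in the second. If $V'(-\infty)=0$, replace $y$ on $\{w\le s_0\}$ by the constant in $(0,V'(0))$ that removes the drift. The function $V^*$ is finite at this constant. If $V'(-\infty)>0$, then $\mu$ has a finite mean, so $r<\infty$ forces $V'(+\infty)=\infty$ and $V^*_+$ is finite. In this case, choose $n$ so that $A_n\cap\{w>s_0\}$ has positive probability, and multiply $y$ on this set by the constant greater than one that removes the drift. The entropy stays finite in both cases.

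\emph{Step 3: short positions $\rho>4r$ are infeasible.} For all large $j$, we have $\rho\ge4r_j$ and $K_j\ge2s_0$, so $\rho(w-s_0)\ge2r_jw$ on $\{w\in B_j\}$. Consider a point of this event. If $h\le2^jr_j$, then $X\ge r_jw$ when $\xi=c$, so
\[
E_1V(X)^+\ge V(r_jw)/2.
\]
If $h>2^jr_j$, then $h\ge1$ and $X\ge-h\xi$, so convexity gives
\[
E_1V(X)^+\ge hE_1V(-\xi)^+=h\Lambda\ge r_jV(r_jw)/I_j.
\]
Both bounds are at least $V(r_jw)/(2jI_j)$. Hence $E[V(X)^+\one_{\{w\in B_j\}}]\ge1/(2j)$ for all large $j$, and $EV(X)=+\infty$ for every $h$.

\emph{Step 4: the primal value.} Let $V(X)^+\in L^1$, so that $\rho\le4r$ and $EV(X)=E[E_1V(X)]$. By the Fenchel inequality,
\begin{equation}\label{fen}
E_1V(X)\ge\rho(w-s_0)E_1y-E_1V^*(y).
\end{equation}
If $\rho\le0$, then \eqref{y} and \eqref{fen} give $EV(X)\ge-EV^*(y)\ge-1$. If $0<\rho\le4r$, we use \eqref{fen} on $\{w>s_0\}$ and the bound $X\ge-4rs_0\ge-a_N/4$ on $\{w\le s_0\}$. Together with \eqref{lin}, the two cases give
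\begin{equation}\label{primal}
\varphi(0)\ge-\big(\tfrac14+\tfrac1N\big)U(a_N)-1.
\end{equation}

For $\rho=0$ and $h=1$, equality holds in \eqref{fen}, and
\[
EV(-\xi)^+=E[\Lambda\one_{\{w>s_0\}}]\le\epsilon+\sum_j2^{-j}\le2.
\]
Thus $EV(-\xi)=-EV^*(y)$. If $r=0$, only $\rho\le0$ is feasible, so $k=\xi$ is optimal. By dominated convergence, $EV(-\xi\one_{A_n})\to EV(-\xi)$. This proves (iv).

\emph{Step 5: the dual value.} Consider the hedged short position
\[
\bar X=\theta(w-s_0)-\one_{\{w>s_0\}}R\xi/c.
\]
It is infeasible by Step 3. Nevertheless, $E_1V(\bar X)\le\Gamma$, where
\[
\Gamma=-U(a_N)\one_{\{w\le s_0/2\}}+\theta e(w)\one_{\{w>s_0\}}
\]
is integrable. By \eqref{N} and \eqref{primal},
\[
E\Gamma\le-\tfrac12U(a_N)+1\le\varphi(0)-M.
\]
Every $y'\in\Q$ satisfies $E_1[y'\xi]=0$, so
\[
E_1V^*(y')\ge E_1[y'\bar X]-E_1V(\bar X)\ge\theta(w-s_0)E_1y'-\Gamma.
\]
The first term on the right is integrable with mean zero. Hence $-EV^*(y')\le E\Gamma$, which proves (ii).

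With the liability $-\theta\Delta s_1\one_{\Omega\setminus A_n}$, the agent can take $\rho=\theta$ and hedge on $A_n$ only. The resulting position $\bar X\one_{A_n}$ is bounded, and its expected disutility is at most $E[\Gamma\one_{A_n}]\le E\Gamma$. This proves (iii).
\end{proof}

\begin{remark}
Both conditions on $\mu$ are necessary for a gap in a market of this form. If $\int U\,d\mu=\infty$, then $\varphi=\psi=-\infty$ on $L^\infty$ by \eqref{hold}. If $r=\infty$, then Lemma~\ref{lem:known}(b) applies. When $r=0$, part (iv) shows that the gap is the same for every class of admissible strategies that contains those with bounded gains processes. The optimal value is then $-EV^*(y)$ for the $y$ of the proof, under which $s$ is only a supermartingale. There is thus no conflict with duality over separating measures as in \cite{bf02}.
\end{remark}

\begin{remark}\label{rem:all}
Suppose that $V$ also satisfies the Inada conditions $V'(-\infty)=0$ and $V'(+\infty)=\infty$. Multiply $y$ by any $t>0$ on $A_n\cap\{w>s_0\}$, and choose its constant value on $\{w\le s_0\}$ so as to remove the drift. This gives strictly positive elements of $\Q$ with finite entropy, whose expectations cover $(0,\infty)$ as $t$ and $n$ vary. Hence, for \emph{every} $\lambda>0$, some equivalent martingale measure $Q_\lambda$ satisfies $EV^*(\lambda\,dQ_\lambda/dP)<\infty$. This is the analogue of the condition of \cite{ks03}, and it does not prevent the gap. It is therefore essential in \cite[Theorem 7]{per14} that the two multipliers belong to the same measure.
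\end{remark}

\begin{example}
Every law $\mu$ on $(0,\infty)$ with unbounded support and finite mean, such as a lognormal law, gives a gap for some strictly convex, continuously differentiable $V$ satisfying the Inada conditions. Let $V'(u)=1/(1+\log(1-u))$ for $u\le0$. Then \eqref{aem} fails and $\int U\,d\mu<\infty$. Put $t_1=0$ and $t_{j+1}=(j+1)(t_j+1)$. Let $V'$ increase so fast on $[t_j,t_j+1]$ that
\[
V(t_j+1)\,\mu\big([j(t_j+1),\infty)\big)\ge j,
\]
and by a factor of at most $1+1/j$ on $[t_j+1,t_{j+1}]$. Then $r=0$. Moreover, $t_{j+1}V'(t_{j+1})\le(1+1/j)^2V(t_{j+1})$, so \eqref{aep} fails.
\end{example}

We now fix $V$ and choose $\mu$. With one more period, the dual problem becomes infeasible.

\begin{corollary}\label{cor:gap}
Assume that $V$ satisfies neither \eqref{aem} nor \eqref{aep} and is not bi-Lipschitz.
\begin{itemize}
\item[(a)] Some $\mu$ satisfies the assumptions of Theorem~\ref{thm:gap} with $r=0$. If $V'(+\infty)=\infty$, it can be chosen with a finite mean.
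\item[(b)] There is a market satisfying \eqref{na} with $T=3$, $d=1$, trivial $\F_0$ and $s>0$, in which $\varphi(0)$ is finite and attained but every $y\in\Q$ has infinite entropy.
\end{itemize}
\end{corollary}

\begin{proof}
As $c\to\infty$, we have $V(c)/U(c)\to\infty$ because $V$ is not bi-Lipschitz. Choose $c_j\uparrow\infty$ with $U(c_j)\ge1$ and $V(c_j)\ge j2^jU(c_j)$. Let $\mu$ give the point $jc_j$ a mass proportional to $1/V(c_j)$. Since $U(jc_j)\le jU(c_j)$, we have $\int U\,d\mu<\infty$. Since $V(\rho jc_j)\ge V(c_j)$ for $j\ge1/\rho$, we have $r=0$. If $V'(+\infty)=\infty$, we may also require $V(c_j)\ge j2^jc_j$, which makes the mean finite.

For (b), take the markets of Theorem~\ref{thm:gap} with this $\mu$ and $M=2^i$, $i\ge1$, and divide each price process by its initial value. Add an initial period in which the price stays at $1$ and the $i$th market is selected with probability $2^{-i}$. The resulting market satisfies \eqref{na} because each component does. By (iv), the optimal strategies of the components combine into an optimal strategy with value at least $-1$. Any $y\in\Q$ restricts to an element of the corresponding cone in each component. By (ii), the $i$th restriction has entropy at least $2^i$, so $EV^*(y)=\infty$.
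\end{proof}

\section{Characterization of the utility functions}

The two preceding sections combine into the following classification.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(a)] $V$ satisfies \eqref{aem} or \eqref{aep} or is bi-Lipschitz.
\item[(b)] $\varphi=\psi$ on $L^\infty$ in every market satisfying \eqref{na} and \eqref{B}.
\item[(c)] $\varphi=\psi$ on $L^\infty$ in every market satisfying \eqref{na} in which some $y\in\Q$ has finite entropy.
\item[(d)] In every market satisfying \eqref{na}, \eqref{B} and $\varphi(0)>-\infty$, some $y\in\Q$ has finite entropy.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pos}, (a) implies (b) and (c), and clearly (b) implies (d). If (a) fails, then Corollary~\ref{cor:gap}(a) and Theorem~\ref{thm:gap} contradict (b) and (c), while Corollary~\ref{cor:gap}(b) contradicts (d).
\end{proof}

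Closedness of $\varphi$ is a slightly different question, because a space of liabilities need not contain the prices. Call $(\U,\Y)$ a \emph{decomposable pair} if $\U$ and $\Y$ are linear spaces of random variables that contain $L^\infty$, are stable under multiplication by indicators, and are in separating duality under $E[uy]$. By \cite[Theorem 7]{per14}, $\varphi$ is $\sigma(\U,\Y)$-closed if \eqref{na} holds and two different multiples of a nonzero $y\in\Q\cap\Y$ have finite entropy. Our last result says when one multiple suffices.

\begin{theorem}\label{thm:closed}
The following are equivalent.
\begin{itemize}
\item[(a)] $V$ satisfies \eqref{aem} or \eqref{aep} or is Lipschitz.
\item[(b)] For every market satisfying \eqref{na} and every decomposable pair such that some nonzero $y\in\Q\cap\Y$ has finite entropy, $\varphi$ is $\sigma(\U,\Y)$-closed.
\end{itemize}
\end{theorem}

\begin{proof}
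Under an elasticity condition, \eqref{dm} or \eqref{dp} provides a second multiple, as in \cite[Corollary 8]{per14}. If $V$ is Lipschitz, then $y$ is bounded, so $\varphi$ is finite on $L^1$ by \eqref{weak}. It is also Lipschitz there, and hence $\sigma(L^1,L^\infty)$-closed. This gives (b), since $\U\subset L^1$ and $L^\infty\subset\Y$.

If (a) fails, Corollary~\ref{cor:gap}(a) allows us to apply Theorem~\ref{thm:gap} with a law of finite mean. Then $\beta\in L^1$, so $\U=\beta L^\infty$ and $\Y=\{y\mid\beta y\in L^1\}$ form a decomposable pair with $\Q\subset\Y$. The hypotheses of (b) hold by (i). The liabilities in (iii) converge to zero in $\sigma(\U,\Y)$, so $\varphi$ is not lower semicontinuous at the origin.
\end{proof}

\end{document}
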